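# LIMITS OF NORMAL APPROXIMATION FOR QUASI-LIKELIHOOD ANALYSIS OF BINARY DATA AT IRREGULAR SITES

Claude

*Autonomous unpublished manuscript*

This paper asks whether quasi-likelihood estimates for binary spatial data remain asymptotically normal when a grid is replaced by an arbitrary finite set in the plane. The marginal model is logistic with binary covariates, the responses are exponentially mixing, and the correlation is a known exponential function of $L_p$ distance with no nugget. Sites with different covariates are kept apart, while other sites may be arbitrarily close. The information is assumed to grow in proportion to the number $n$ of occupied unit squares. For $p=1$ and for $p>2$, we construct triangular arrays whose Wald statistic has no normal limit. For $1<p\le2$, we construct arrays for which the error of the normal approximation is at least $c/\log n$. For Euclidean distance the error is always at most $C/\log n$, so this rate is exact.

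**1. Introduction.** Surveys of presence and absence seldom fill a grid. Sites are lost, and observations along a transect may lie much closer together than the range of spatial dependence. Quasi-likelihood (QL) estimating equations can be written down for any such layout, and the resulting Wald statistic is referred to the normal table. Is this justified whenever the covariance model is correct and distant observations are nearly independent?

To make the question precise, let $Y(s)$ be a binary response at each site of a set $S\subset R^2$ with $N$ elements. Its mean satisfies $\operatorname{logit}\theta(s)=\mathbf t(s)^T\boldsymbol\beta$, where $\mathbf t(s)$ consists of a 1 followed by a fixed number of binary covariates. Put $\sigma^2=\theta(1-\theta)$ and $\boldsymbol\Sigma=\operatorname{diag}(\sigma^2(s))$. With design matrix $\mathbf T$ and correlation matrix $\boldsymbol\Gamma$, the quasi-score and information are

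$$(1.1)\qquad \mathbf U(\boldsymbol\beta)=\mathbf T^T\boldsymbol\Sigma^{1/2}\boldsymbol\Gamma^{-1}\boldsymbol\Sigma^{-1/2}(\mathbf Y-\boldsymbol\theta),\qquad \mathbf I(\boldsymbol\beta)=\mathbf T^T\boldsymbol\Sigma^{1/2}\boldsymbol\Gamma^{-1}\boldsymbol\Sigma^{1/2}\mathbf T.$$

Lin and Clayton [13] studied (1.1) on a complete grid with correlations exponential in $L_p$ distance. Under a cumulant condition they state asymptotic normality with a remainder of order $N^{-1/2}$, and the choice of $p$ plays no role. They name missing sites, irregular lattices and mixing conditions as directions for extension.

Lin [12] developed spatial estimating equations further. For bounded, exponentially mixing variables on a lattice, the normal approximation has the classical rate up to logarithms [6]. Jenish and Prucha [7] allow irregular sites, but require a minimum separation and uniformly square integrable summands. Lahiri [10] allows infill for regular and randomly drawn designs, with conditions on the weights. These conditions need not hold for (1.1) at arbitrary sites, because $\boldsymbol\Gamma^{-1}$ can put weights of opposite signs and unbounded total size in a bounded region. We know of no earlier result that decides normality in this setting.

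We show that the answer depends on the metric. Under Assumptions 2.1–2.3 below, the worst-case error of the normal approximation is as follows, where $n$ counts the unit squares containing a site.

| Distance | Worst-case error |
|---|---|
| $p=1$ or $2<p\le\infty$ | does not tend to zero |
| $p=2$ | exactly of order $1/\log n$ |
| $1<p<2$ | at least of order $1/\log n$ |

Thus the two metrics emphasized in [13] behave differently. The extension to arbitrary sites is false for $L_1$. It is true for $L_2$, but with no polynomial rate. The examples have $N\le Cn^2$, so the lower bounds also hold with $N$ in place of $n$.

Section 2 gives the assumptions and the Euclidean upper bound. Section 3 constructs the examples for the test of no association between a response and a binary covariate. An analytic lemma is proved in the Appendix.

**2. Normal approximation of quasi-likelihood estimates.** Choose the unit of length to be the correlation range. A *cell* is a square of the integer grid, and $n\ge2$ is the number of cells meeting $S$. Let $\boldsymbol\beta^*$ be the true parameter, put $\mathbf I=\mathbf I(\boldsymbol\beta^*)$, and fix $K\ge1$. Distances are Euclidean unless otherwise indicated.

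ASSUMPTION 2.1. $\operatorname{corr}(Y(s),Y(s'))=\exp(-\|s-s'\|_p)$.

ASSUMPTION 2.2. If events $E$ and $E'$ are determined by the responses on two subsets of $S$ at distance at least $r$, then $|P(E\cap E')-P(E)P(E')|\le Kne^{-r/K}$.

ASSUMPTION 2.3. Sites with different covariate vectors are at least $1/K$ apart. Moreover, $|\boldsymbol\beta^*|\le K$ and the smallest eigenvalue of $\mathbf I$ is at least $n/K$.

No separation is required between sites with the same covariates.

NOTATION. (a) Positive constants $c$ and $C$ depend only on $K$, $p$ and the number of covariates, and may change from line to line. (b) $Z(s)=(Y(s)-\theta(s))/\sigma(s)$, evaluated at $\boldsymbol\beta^*$. (c) $d_K(X)=\sup_z|P(X\le z)-\Phi(z)|$, where $\Phi$ is the standard normal distribution function.

Let $\hat{\boldsymbol\beta}$ be a root of $\mathbf U$ nearest to $\boldsymbol\beta^*$. For a unit vector $\boldsymbol\lambda$, the Wald statistic is

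$$T=\frac{\boldsymbol\lambda^T(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)}{(\boldsymbol\lambda^T\mathbf I(\hat{\boldsymbol\beta})^{-1}\boldsymbol\lambda)^{1/2}},$$

with $T=0$ if there is no root. Its linear approximation is

$$(2.1)\qquad W=\frac{f^T\boldsymbol\Gamma^{-1}\mathbf Z}{(f^T\boldsymbol\Gamma^{-1}f)^{1/2}},\qquad f(s)=n\sigma(s)\mathbf t(s)^T\mathbf I^{-1}\boldsymbol\lambda .$$

The function $f$ is bounded by $C$ and depends on $s$ only through $\mathbf t(s)$.

For each covariate value $\mathbf t$, let $e_{\mathbf t}$ be the indicator of the sites having that value. Set

$$G_{\mathbf{tt}'}=e_{\mathbf t}^T\boldsymbol\Gamma^{-1}e_{\mathbf t'},\qquad M_{\mathbf{tt}'}=\sum_s(\boldsymbol\Gamma^{-1}e_{\mathbf t})(s)\,e_{\mathbf t'}(s)Z(s).$$

LEMMA 2.1. *Suppose that Assumption 2.3 holds and that all $|G_{\mathbf{tt}'}|$ and $\operatorname{var}(M_{\mathbf{tt}'})$ are at most $Cn$. Then $cn\le f^T\boldsymbol\Gamma^{-1}f\le Cn$, and $|T-W|\le Cn^{-1/4}$ with probability at least $1-Cn^{-1/4}$. In particular, $|d_K(T)-d_K(W)|\le Cn^{-1/4}$.*

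PROOF. The eigenvalues of $\mathbf I$ are of order $n$, and $f^T\boldsymbol\Gamma^{-1}f=n^2\boldsymbol\lambda^T\mathbf I^{-1}\boldsymbol\lambda$. This gives the first assertion. Next,

$$\mathbf U(\boldsymbol\beta)=\sum_{\mathbf t,\mathbf t'}\mathbf t\,\frac{\sigma_{\mathbf t}(\boldsymbol\beta)}{\sigma_{\mathbf t'}(\boldsymbol\beta)}\Big[\sigma_{\mathbf t'}(\boldsymbol\beta^*)M_{\mathbf{tt}'}+G_{\mathbf{tt}'}\{\theta_{\mathbf t'}(\boldsymbol\beta^*)-\theta_{\mathbf t'}(\boldsymbol\beta)\}\Big].$$

By Chebyshev's inequality, all $|M_{\mathbf{tt}'}|\le n^{5/8}$ with probability at least $1-Cn^{-1/4}$. On this event the map $\boldsymbol\beta\mapsto\boldsymbol\beta+\mathbf I^{-1}\mathbf U(\boldsymbol\beta)$ moves $\boldsymbol\beta^*$ by $O(n^{-3/8})$. Near $\boldsymbol\beta^*$ its derivative has norm at most $C(n^{-3/8}+|\boldsymbol\beta-\boldsymbol\beta^*|)$.

For large $n$ the map is therefore a contraction of a fixed ball centered at $\boldsymbol\beta^*$. Its fixed point is $\hat{\boldsymbol\beta}$, and

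$$\hat{\boldsymbol\beta}-\boldsymbol\beta^*=\mathbf I^{-1}\mathbf U(\boldsymbol\beta^*)+O(n^{-3/4}).$$

Since $\mathbf I(\hat{\boldsymbol\beta})=\mathbf I+O(n^{5/8})$ and $W=O(n^{1/8})$ on the same event, the result follows. □

For the rest of this section $p=2$. Regard the plane as $\{x_3=0\}\subset R^3$, and give the Sobolev space $H^2(R^3)$ the norm

$$\|h\|^2=\frac1{8\pi}\int(h-\Delta h)^2 .$$

The Fourier transform of $e^{-|x|}$ is $8\pi(1+|\xi|^2)^{-2}$, so the reproducing kernel is $e^{-|x-y|}$. For weights $w$ on $S$, write $w(h)=\sum_sw(s)h(s)$. Then

$$(2.2)\qquad \|w\|_*^2:=\operatorname{var}(w^T\mathbf Z)=\sup_{\|h\|\le1}w(h)^2 .$$

For $A\subset S$, let $w_A=\boldsymbol\Gamma_A^{-1}f|_A$, extended by zero, where $\boldsymbol\Gamma_A$ is the correlation matrix on $A$. The function $h_A=\sum_s w_A(s)e^{-|\cdot-s|}$ has the smallest norm among functions equal to $f$ on $A$. It is orthogonal to every function vanishing on $A$, and $\|h_A\|=\|w_A\|_*$. For $f=1$, the number $\|h_A\|^2$ is Leinster's magnitude [11], whose description through Sobolev spaces is due to Meckes [15].

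LEMMA 2.2. *Let $\chi_j$ be functions whose supports have bounded overlap and whose derivatives of orders zero to two are uniformly bounded.*

(a) $\sum_j\|\chi_jw\|_*^2\le C\|w\|_*^2$.

(b) *If $w_j$ is supported where $\chi_j=1$, then $\|\sum_jw_j\|_*^2\le C\sum_j\|w_j\|_*^2$.*

(c) *If $w$ and $w'$ are supported in discs of radius 2 whose centers are $r\ge10$ apart, then $|w^T\boldsymbol\Gamma w'|\le Ce^{-r}\|w\|_*\|w'\|_*$.*

PROOF. Multiplication by $\sum_j\pm\chi_j$ is bounded on $H^2$, uniformly in the signs. Use (2.2) and average over independent fair signs to obtain (a).

For (b), apply the Cauchy–Schwarz inequality to $\sum_j w_j(\chi_jh)$ and use $\sum_j\|\chi_jh\|^2\le C\|h\|^2$.

For (c), a cutoff shows that $|w(h)|$ is at most $C\|w\|_*$ times the $C^2$ norm of $h$ on the concentric ball of radius 3. Apply this to $e^{-|x-y|}$ in each variable. □

By Assumption 2.3, $f$ extends to a smooth function on $R^3$ that is even in $x_3$, vanishes beyond distance 1 from $S$, and has derivatives up to order four bounded by $C$. To see this, extend it as a constant on a small neighborhood of each covariate class and mollify. Hence $\|f\|^2\le Cn$.

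The same argument applies to $e_{\mathbf t}$ and gives $|G_{\mathbf{tt}'}|\le Cn$. Lemma 2.2(a), with the single multiplier $e_{\mathbf t'}$, gives $\operatorname{var}(M_{\mathbf{tt}'})\le Cn$. Thus Lemma 2.1 applies.

The next two lemmas split the QL weights into a part of small variance and a part of moderate size. The first is proved in the Appendix.

LEMMA 2.3. *If $A\subset S$ and every site lies within $\delta\le1/2$ of $A$, then $\|w_S-w_A\|_*^2\le Cn/\log(1/\delta)$.*

LEMMA 2.4. *If the points of $A$ are at least $\delta\le1$ apart, then $\max_s|w_A(s)|\le C\delta^{-9}$.*

PROOF. Any vector $w$ on $A$ can be interpolated by disjoint bumps of radius $\delta/2$, giving $h$ with $\|h\|^2\le C|w|^2/\delta$. By (2.2), the smallest eigenvalue of $\boldsymbol\Gamma_A$ is at least $c\delta$.

We now use the conjugation argument of Combes and Thomas [2]. Fix $s_0\in A$ and let $D=\operatorname{diag}(e^{\kappa|s-s_0|})$ with $0<\kappa\le1/2$. The absolute row and column sums of $D\boldsymbol\Gamma_AD^{-1}-\boldsymbol\Gamma_A$ are at most $C\kappa\delta^{-2}$. If $\kappa$ is a small multiple of $\delta^3$, then $D\boldsymbol\Gamma_A^{-1}D^{-1}$ has norm at most $C/\delta$. Hence

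$$|\boldsymbol\Gamma_A^{-1}(s,s_0)|\le C\delta^{-1}e^{-\kappa|s-s_0|}.$$

The sum over $s$ is at most $C\delta^{-3}\kappa^{-2}\le C\delta^{-9}$. □

THEOREM 2.1. *Under Assumptions 2.1–2.3 with $p=2$, we have $d_K(T)\le C/\log n$ for every finite $S$ and every unit vector $\boldsymbol\lambda$.*

PROOF. It suffices to treat $W=w^T\mathbf Z/\|w\|_*$ for large $n$, where $w=w_S$. Put $\delta=n^{-1/100}$ and $b=\lceil n^{1/100}\rceil$. Let $\chi_j$, indexed by integer pairs $j$, be a partition of unity formed by the translates of a smooth nonnegative function supported in $(-1,1)^2$.

For $i\in\{0,\dots,b-1\}$, discard $j$ if $\lfloor j_1/b\rfloor$ or $\lfloor j_2/b\rfloor$ equals $i$ modulo $b$. Each $j$ is discarded for at most two values of $i$. By Lemma 2.2(a) and (b), we can choose $i$ so that the discarded part of $W$ has variance at most $C/b$.

The remaining indices form square blocks $B$ of side at most $b^2$. Define

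$$X_B=\sum_{j\in B}(\chi_jw)^T\mathbf Z/\|w\|_* .$$

At most $Cn$ of these variables are nonzero, and they depend on sets at least $b-1$ apart. Chebyshev's inequality gives $d_K(W)\le d_K(\sum X_B)+Cb^{-1/3}$. By Lemma 2.2(a) and (c), the covariances between blocks sum to $O(e^{-b/2})$. Hence $\sum EX_B^2=1+O(b^{-1/2})$.

Let $\tilde X_B$ be independent variables with the same marginal laws as the $X_B$. For independent centered summands of total variance 1, the Berry–Esseen bound of Feller [3] states that $d_K$ is at most an absolute constant times the sum of the moments $E\min(X^2,|X|^3)$. Therefore

$$d_K\Big(\sum\tilde X_B\Big)\le C\sum E\min(X_B^2,|X_B|^3)+Cb^{-1/2}.$$

Let $A$ be a maximal $\delta$-separated subset of $S$. Split $X_B=X_B'+X_B''$ according to $w=w_A+(w-w_A)$. Lemma 2.4 gives

$$|X_B'|\le C\delta^{-11}b^4n^{-1/2}\le Cn^{-1/3}.$$

Lemmas 2.2(a) and 2.3 give $\sum E(X_B')^2\le C$ and $\sum E(X_B'')^2\le C/\log n$. Since $\min(|x+y|^2,|x+y|^3)\le8|x|^3+8y^2$, we obtain $d_K(\sum\tilde X_B)\le C/\log n$.

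Finally, let $D(\xi)$ be the difference between the characteristic functions of $\sum X_B$ and $\sum\tilde X_B$. Both sums are centered, so $|D(\xi)|\le C\xi^2$. Applying the covariance inequality for bounded mixing variables one block at a time gives $|D(\xi)|\le Cn^2e^{-b/K}$. The smoothing lemma ([4], Section XVI.3) then yields

$$d_K\Big(\sum X_B\Big)\le2d_K\Big(\sum\tilde X_B\Big)+C\int_{-n}^n\frac{|D(\xi)|}{|\xi|}\,d\xi+\frac Cn\le\frac C{\log n}.\qquad\square$$

**3. Application to the test of association.** Consider the model $\operatorname{logit}\theta(s)=\beta_0+\beta_1t_1(s)$ used in [13], and let $T$ be the Wald statistic for $\beta_1=0$.

THEOREM 3.1. *Let $1\le p\le\infty$. There is a sequence of designs and binary responses satisfying Assumptions 2.1–2.3 with a fixed $K$, with $\boldsymbol\beta^*=\mathbf 0$, $n\to\infty$ and $N\le Cn^2$, for which the following holds.*

(a) *If $1<p\le2$, then $d_K(T)\ge c/\log n$.*

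(b) *If $p=1$ or $p>2$, then*

$$\liminf_{n\to\infty}P(T>z)\ge\exp(-Cz\log z)\qquad\text{for every }z\ge2 .$$

*In case* (b), *no subsequence of $T$ converges to a normal law. The ratio of the lower limiting size of the Wald test to its nominal level tends to infinity as that level tends to zero.*

The design repeats a cluster consisting of two close parallel transects and one further site. It is a planar, discrete relative of the thin spherical shell, whose magnitude does not approach that of the sphere [5, 16]. The further site causes QL to weight the differences between the transects, all with one sign. Rare outcomes in which the transects disagree over a long stretch then have a large effect.

We first choose coordinates. For $p>2$ use the ordinary axes. For $p\le2$ use the diagonals, scaled so that the distance is

$$\|(x,y)\|=\{(|x+y|^p+|x-y|^p)/2\}^{1/p}.$$

In every case the norm is unchanged by changing the sign of a coordinate or interchanging the coordinates, and $\|(1,0)\|=1$. Put $\psi(z)=\|(1,z)\|-1$.

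- In case (a), $\psi(z)\le Cz^2$ on $[0,1]$, and $\psi''$ is bounded below by a positive constant near 0.
- In case (b), $\psi(z)\le z^q$ on $[0,1]$ for some $q>2$, and the even measure $\psi''$ gives positive mass to $[1/2,2]$.

The convex function $\|(1,z)\|$ differs from $|z|$ by $o(1)$ at infinity. Consequently,

$$\|(x,y)\|=\tfrac12\int|y-\kappa x|\,\psi''(d\kappa).$$

Take a Poisson process of lines $y=\kappa x+y_0$ with intensity $\frac14\psi''(d\kappa)\,dy_0$. Assign a fair sign to the origin and reverse it across each line. The number of lines separating $s$ and $s'$ has mean $\|s-s'\|/2$, so the resulting field has correlation $e^{-\|s-s'\|}$. We call it the *line field*. It is a standard variant of Switzer's construction [18].

Fix a small constant $\tau_0$. For a large integer $k$, put $\tau=\tau_0/\log k$ in case (a) and $\tau=\tau_0$ in case (b), and let $h=\tau/k$. The *cluster* consists of

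$$s_i^\pm=(i/k,\pm h),\quad i=1,\dots,k,\qquad\text{and}\qquad a=(0,4).$$

We call $\{s_i^+,s_i^-\}$ the $i$th *rung*. Let $\boldsymbol\Gamma_1$ be the correlation matrix of the cluster, and define

$$w=\boldsymbol\Gamma_1^{-1}\mathbf 1,\qquad J=\mathbf 1^Tw,\qquad V=w^T\mathbf Z/\sqrt J .$$

Then $V$ has variance 1. With $E_i=(Z(s_i^+)+Z(s_i^-))/2$ and $O_i=(Z(s_i^+)-Z(s_i^-))/2$, write

$$w^T\mathbf Z=\sum_i\alpha_iE_i+\sum_i\omega_iO_i+w_aZ(a).$$

LEMMA 3.1. *If $\tau_0$ is small enough, then $1\le J\le C$, $1/2\le w_a\le2$ and $c\le-\omega_i\le C$ for all $i$.*

PROOF. By reflection, the vectors $(E_i)$ and $(O_i)$ are uncorrelated. Let $\boldsymbol\Gamma_E,\boldsymbol\Gamma_O$ be their covariance matrices, and let $q_E,q_O$ be their covariances with $Z(a)$. The equations $\boldsymbol\Gamma_1w=\mathbf 1$ become

$$(3.1)\qquad \boldsymbol\Gamma_E\alpha=\mathbf 1-w_aq_E,\quad \boldsymbol\Gamma_O\omega=-w_aq_O,\quad w_a=\frac{1-q_E^T\boldsymbol\Gamma_E^{-1}\mathbf 1}{1-q_E^T\boldsymbol\Gamma_E^{-1}q_E-q_O^T\boldsymbol\Gamma_O^{-1}q_O}.$$

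The diagonal entries of $\boldsymbol\Gamma_O$ equal $(1-e^{-2h})/2$. Its entries at lag $l\ge1$ lie between 0 and $l\psi(2\tau/l)/(2k)$. In both cases $\sum_{l\le k}l\psi(2\tau/l)\le C\tau\tau_0$. Thus $\boldsymbol\Gamma_O/h$ differs from the identity by a symmetric matrix whose absolute row sums are at most $C\tau_0$.

The matrix $\boldsymbol\Gamma_0=\boldsymbol\Gamma_E+\boldsymbol\Gamma_O$ has entries $e^{-|i-j|/k}$, and its eigenvalues are at least $\tanh(1/(2k))$. Hence $\boldsymbol\Gamma_E-\boldsymbol\Gamma_0/2$ is positive semidefinite for small $\tau_0$. If a vector $q$ consists of the values $q(i/k)$ of a Lipschitz function, the reproducing kernel norm for $e^{-|x-y|}$ on $[0,1]$ gives

$$q^T\boldsymbol\Gamma_E^{-1}q\le2q^T\boldsymbol\Gamma_0^{-1}q\le q(0)^2+q(1)^2+\int_0^1(q^2+q'^2).$$

The function defining $q_E$ and its derivative are bounded by $e^{-3}$. Therefore $\mathbf 1^T\boldsymbol\Gamma_E^{-1}\mathbf 1\le3$ and $q_E^T\boldsymbol\Gamma_E^{-1}q_E\le4e^{-6}$.

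By convexity, the derivative of $\|(x,y)\|$ in $y$ lies in $[2/3,1]$ when $|x|\le1$ and $y\ge3$. So the entries of $q_O$ lie in $[ch,h]$, with $c$ independent of $\tau_0$, and $q_O^T\boldsymbol\Gamma_O^{-1}q_O\le2\tau$.

The last equation of (3.1) now gives the bounds on $w_a$. The second gives $-\omega_i=w_a\{q_O(i)/h+O(\tau_0)\}$. The first gives $J=\mathbf 1^T\alpha+w_a\le C$. Finally, $J\ge1$ because $\operatorname{cov}(w^T\mathbf Z,Z(a))=1$. □

From now on $\tau_0$ is fixed, and constants may depend on it.

LEMMA 3.2. *In case* (a), *the line field satisfies $E[V^2;|V|>\sqrt k]\ge c/\log k$ for large $k$.*

PROOF. Put $H=\sum\omega_iO_i/\sqrt J$ and $H'=\sum\alpha_iE_i/\sqrt J$. Let $l\le k/4$ be a power of two. Consider the lines with slope in $[\tau/l,2\tau/l)$ that cross the $x$-axis in $[1/3,2/3]$. Their intensity is at least $c\tau^2/l^2$, and each separates the two ends of at least $l$ rungs.

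With probability at least $c\tau^2/l^2$, one such line is the only line meeting $[0,1]\times[-1,1]$. All nonzero $O_i$ then have one sign, so $|H|\ge cl$ by Lemma 3.1. These events are disjoint for different $l$. Summing over $C\sqrt k\le l\le k/4$ gives

$$E[H^2;|H|>2\sqrt k]\ge c\tau^2\log k\ge c/\log k .$$

By reflection, $(H,H')$ and $(-H,H')$ have the same law. Given $|H|$, we therefore have $|H+H'|\ge|H|$ with probability at least $1/2$. Since $|V-H-H'|\le2$, the lemma follows. □

In case (b) we alter the line field without altering its correlations.

LEMMA 3.3. *In case* (b), *let $\boldsymbol\Gamma'$ be a symmetric matrix with unit diagonal whose entries are within $c_0/k^2$ of those of $\boldsymbol\Gamma_1$. If the constant $c_0$ is small enough, then $\boldsymbol\Gamma'$ is the correlation matrix of a symmetrically distributed vector of signs.*

PROOF. A *step at $i$* is a pattern on the rungs that equals $-1$ before rung $i$, equals $+1$ after it, and takes any of the four possible values on it. Up to sign, each step is produced by a set of lines of intensity at least $c/k$. Indeed, take lines with absolute slope in $[1/2,2]$. For equal values on the rung, let them cross the axis in the middle third of an adjacent interval of length $1/k$. For unequal values, let them pass through the rung with the appropriate sign of slope.

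The lines separating $a$ from all the rungs have intensity at least $c$. All lines used here meet a fixed disc, and the lines meeting that disc have finite intensity. It follows that, for $j=0,1,2$, each product of $j$ steps, with either value at $a$, has probability at least $ck^{-j}$ under the line field.

For each pair $\{s,s'\}$ we choose four patterns that agree off the pair and take all four values on it.

1. Suppose the sites lie in rungs $i<j$. Put $-1$ on the rungs strictly between them and $+1$ at every other site outside the pair. These patterns are products of two steps.
2. Suppose the pair is rung $i$, or consists of $a$ and a site of rung $i$. Use steps at $i$, and put $+1$ at the one remaining site whose value has not been specified.

Adding $\eta z(s)z(s')/4$ to the probability of each of the four patterns $z$ changes $EZ(s)Z(s')$ by $\eta$. It changes neither the total mass nor any other second moment. Do this for every pair, with $\eta$ the corresponding entry of $\boldsymbol\Gamma'-\boldsymbol\Gamma_1$.

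It remains to check nonnegativity. In a nonconstant pattern of the first kind, the first and last rungs containing $-1$ determine $i$ and $j$ up to two choices each. Such a pattern is used by at most 16 pairs of that kind and has probability at least $c/k^2$. The constant pattern is used by at most $4k$ such pairs and has probability at least $c$. There are $3k$ pairs of the second kind, and their patterns have probability at least $c/k$.

Thus all probabilities remain nonnegative when $c_0$ is small. Multiplication by an independent fair sign makes the law symmetric. □

PROOF OF THEOREM 3.1. We first study $W_0=m^{-1/2}\sum_{j=1}^mV_j$, where the $V_j$ come from independent clusters.

*Case* (a). Take $m=k$ even and use the line field. The function $\cos x-1+x^2/2$ is nonnegative, and it is at least $cx^2$ for $|x|\ge1$. By symmetry and Lemma 3.2, for $1\le|\xi|\le2$ and large $m$,

$$Ee^{i\xi W_0}\ge\Big(1-\frac{\xi^2}{2m}+\frac c{m\log m}\Big)^m\ge e^{-\xi^2/2}+\frac{c'}{\log m}.$$

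Fix a nonzero Schwartz function $g$ whose Fourier transform is even, nonnegative and supported in $1\le|\xi|\le2$. Fourier inversion gives $Eg(W_0)-\int g\,d\Phi\ge c/\log m$. The left side is at most $d_K(W_0)\int|g'|$. Hence

$$(3.2)\qquad d_K(W_0)\ge c/\log m .$$

*Case* (b). Let $z_*(s_i^\pm)=\mp1$ and $z_*(a)=1$. By Lemma 3.1, $V\ge ck$ at this pattern. With $\varepsilon=c_0/(4k^2)$, Lemma 3.3 applies to

$$\boldsymbol\Gamma'=(\boldsymbol\Gamma_1-\varepsilon z_*z_*^T)/(1-\varepsilon).$$

Declare a cluster exceptional with probability $\varepsilon$, and then give it the value $\pm z_*$ with a fair sign. Otherwise draw it from the law supplied by Lemma 3.3. The mixture is symmetric and has correlation matrix exactly $\boldsymbol\Gamma_1$.

Take $m=2k^2$, so that $\mu=m\varepsilon$ is constant. The probability that exactly $j$ clusters are exceptional, all with value $z_*$, tends to $e^{-\mu}(\mu/2)^j/j!$. Each contributes at least $c$ to $W_0$, and the sum over the remaining clusters is symmetric. Thus

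$$(3.3)\qquad\liminf P(W_0\ge cj)\ge\frac{e^{-\mu}(\mu/2)^j}{2\,j!}.$$

*Joining the clusters.* Assumption 2.1 also prescribes the correlations between clusters. Translate cluster $j$ by $(2^jL,0)$ in the original coordinates, where $L$ is a large integer. Give it covariate 1 for odd $j$ and 0 for even $j$, and put $Y=(1+Z)/2$. Then $\boldsymbol\beta^*=\mathbf 0$, $m\le n\le Cm$ and $N=m(2k+1)\le Cn^2$.

Let $\boldsymbol\Gamma_{ij}$ be the prescribed cross-correlation matrix. Following the idea of Bahadur's representation [1], use the density

$$1+\sum_{i<j}q_{ij},\qquad q_{ij}=\mathbf Z_i^T\boldsymbol\Gamma_1^{-1}\boldsymbol\Gamma_{ij}\boldsymbol\Gamma_1^{-1}\mathbf Z_j,$$

with respect to the product law. Since $|q_{ij}|\le C_k\exp(-2^{j-1}L)$, this is positive for large $L$. The clusters are centered, so integrating one out deletes the terms containing it. Each cluster therefore keeps its law, and $E\mathbf Z_i\mathbf Z_j^T=\boldsymbol\Gamma_{ij}$. This verifies Assumption 2.1.

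Two sets at a distance $r$ exceeding the diameter of a cluster meet disjoint families of clusters. The joint density of these families, minus the product of their densities, is a sum of at most $m^4$ terms of the form $q_{ij}$ or $-q_{ij}q_{i'j'}$. Each term involves both families. If $j$ is its largest index, then $r\le2^jL$, and the term has absolute value at most $C_ke^{-L}e^{-r/4}$. For large $L$ the sum is at most $e^{-r/4}$. Thus Assumption 2.2 holds, even without the factor $n$.

Now let $L\to\infty$ with $m$ fixed. The law tends to the product law, and $\boldsymbol\Gamma$ tends to a block-diagonal matrix. Each $G_{\mathbf{tt}'}$ and $\operatorname{var}(M_{\mathbf{tt}'})$ tends to 0 or $mJ/2$. Also, for every outcome,

$$\mathbf I\to\frac{mJ}8\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad W\to\frac1{\sqrt m}\sum_j(-1)^{j+1}V_j .$$

Under the product law the last sum is distributed as $W_0$. Choose $L$ so large that the total variation error and the error in $W$ are at most $1/m$, and that Assumption 2.3 and the hypotheses of Lemma 2.1 hold with fixed constants.

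Lemma 2.1 and (3.2) give (a). Lemma 2.1 and (3.3), with $j=\lceil(z+1)/c\rceil$, give (b). The final assertions follow because $\exp(-Cz\log z)$ decreases more slowly than any normal tail. □

**4. Discussion.** A correct covariance model and fast mixing do not by themselves justify the QL Wald test at irregular sites. The difficulty comes from the QL weights. In our examples, ordinary logistic regression uses bounded cluster averages and is asymptotically normal.

If $1/\tau_0$ is an integer, the designs in Theorem 3.1(b) are subsets of square grids with mesh of order $n^{-1/2}$. They can therefore be viewed as fine grids with missing observations. They do not contradict a theorem for complete grids of fixed mesh.

For Euclidean distance the proof suggests a remedy, which is to keep only a maximal $n^{-1/100}$-separated set of sites. By Lemma 2.3 the relative loss of information is $O(1/\log n)$. For the thinned design the terms $X_B''$ vanish, and every remaining error in the proof of Theorem 2.1 is a negative power of $n$.

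Some questions remain. For $1<p<2$ we have proved only a lower bound, and we do not know whether the error always tends to zero. The examples are triangular arrays, and we have not realized them within one stationary field. Nugget effects and estimated ranges have not been treated.

## APPENDIX

We prove Lemma 2.3. For $f=1$, continuity of $\|h_A\|^2$ at a fixed finite set is studied in [9, 17]. Here the bound must be uniform over sets and must allow covariates.

Put $\varphi=f-h_A$. This function vanishes on $A$ and is even in $x_3$. Since $h_A$ is an orthogonal projection of $f$, both $\|\varphi\|^2$ and $\|h_A\|^2$ are at most $Cn$. Orthogonality also gives

$$\text{(A.1)}\qquad\int\Delta\varphi\,\Delta\zeta=\int F\zeta\quad\text{for all }\zeta\in H^2\text{ vanishing on }A,$$

where $F=\Delta^2f-2\Delta h_A+h_A$ and $\int F^2\le Cn$. For a smooth compactly supported $\chi$, take $\zeta=\chi^2\varphi$ and use the product rule to obtain

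$$\text{(A.2)}\qquad\int|\Delta(\chi\varphi)|^2=\int F\chi^2\varphi+\int(2\nabla\varphi\cdot\nabla\chi+\varphi\Delta\chi)^2-2\int\varphi\,\Delta\varphi\,|\nabla\chi|^2 .$$

The next inequality and its use in Lemma A.2 are due to Mayboroda and Maz'ya [14]. We include the calculations.

LEMMA A.1. *Let $\Omega(x)=3-|x|$ for $|x|\le1$ and $\Omega(x)=3|x|^{-1}-|x|^{-2}$ otherwise. Put $\Omega_r(x)=\Omega(x/r)/r$. If $u\in H^2(R^3)$ and $u(0)=0$, then*

$$\int\Delta u\,\Delta(\Omega_ru)\ge3r^{-4}\int_{|x|=r}u^2 .$$

PROOF. Multiplication by $\Omega_r$ is bounded on $H^2$. By density and scaling, we may take $r=1$ and $u\in C_c^\infty(R^3\setminus\{0\})$. Put $t=\log|x|$ and $g=|x|\Omega$. Thus $g=3e^t-e^{2t}$ for $t<0$, and $g=3-e^{-t}$ for $t>0$.

Expand $u/|x|$ in orthonormal spherical harmonics. A coefficient $v(t)$ with eigenvalue $\lambda\in\{0,2,6,\dots\}$ contributes

$$\int\{v''+3v'+(2-\lambda)v\}\{(gv)''+(gv)'-\lambda gv\}\,dt$$

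to the left side. Integration by parts turns this into

$$\int gv''^2+(g+3g'-2g''+2\lambda g)v'^2+\Big\{\lambda(\lambda-2)g+\lambda(g'-g'')+\tfrac12(g''''-2g'''-g''+2g')\Big\}v^2 .$$

For $t<0$ and $t>0$, respectively, $g+3g'-2g''$ equals $6e^t+e^{2t}$ and $3+4e^{-t}$, while $g'-g''$ equals $2e^{2t}$ and $2e^{-t}$. The distribution $g''''-2g'''-g''+2g'$ is six times the unit mass at 0. The contribution is therefore at least $3v(0)^2$. □

LEMMA A.2. *For $a\in A$ and $0<r\le R$, we have $r^{-5}\int_{B(a,r)}\varphi^2\le C\mathcal E(a,R)$, where*

$$\mathcal E(a,R)=R^{-2}\sup_{B(a,R)}\varphi^2+R^{-3}\int_{B(a,R)}|\nabla\varphi|^2+R^3\int_{B(a,R)}F^2 .$$

PROOF. We may assume that $a=0$ and $r\le R/4$. Apply (A.2) with a cutoff equal to 1 on $B(0,R/2)$ and supported in $B(0,R)$. Integrating its last term by parts gives

$$R^{-1}\int_{B(0,R/2)}|D^2\varphi|^2\le C\mathcal E(a,R).$$

Now take $\chi=1$ on $B(0,R/4)$, with support in $B(0,R/2)$. The functions $\Delta(\chi\varphi)\Delta(\Omega_r\chi\varphi)$ and $\Delta\varphi\,\Delta(\Omega_r\chi^2\varphi)$ differ only on the intervening shell. There $|D^i\Omega_r|\le CR^{-1-i}$, so their integrals differ by at most $C\mathcal E(a,R)$.

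By (A.1), the second integral equals $\int F\Omega_r\chi^2\varphi$. Since $\Omega_r\le3/|x|$, this is also at most $C\mathcal E(a,R)$. Lemma A.1 gives $\int_{|x|=r}\varphi^2\le Cr^4\mathcal E(a,R)$, and we integrate in $r$. □

We also use the traveling salesman theorem of Jones [8]. For a bounded planar set $E$ and a dyadic square $Q$ of side $\ell(Q)$, let $\operatorname{wid}_E(Q)$ be the width of the thinnest strip containing $E\cap3Q$. The theorem states that $E$ lies in a connected set of length at most

$$C\Big(\operatorname{diam}E+\sum_Q\operatorname{wid}_E(Q)^2/\ell(Q)\Big).$$

LEMMA A.3. *Let $d(x)$ be the distance from $x\in R^3$ to $A$. For $r>0$,*

$$\int_{d<r}\varphi^2\le Cnr^4,\qquad\int_{d<r}|\nabla\varphi|^2\le Cnr^2 .$$

PROOF. For a planar dyadic square $Q$ of side $\ell\le1$, let $B_Q$ be the concentric ball in $R^3$ of radius $12\ell$. Define

$$b_Q^2=\ell^{-1}\int_{B_Q}|D^2\varphi|^2(|x_3|/\ell)^{1/8}+\ell^3\int_{B_Q}F^2 .$$

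A point lies in boundedly many $B_Q$ of each size, and only when $\ell\ge|x_3|/12$. Summing geometric series gives

$$\text{(A.3)}\qquad\sum_{\ell(Q)\le1}\ell(Q)b_Q^2\le Cn .$$

On a three-dimensional ball, $W^{2,8/5}$ embeds in $L^\infty$ and in $W^{1,2}$. Hölder's inequality gives

$$\|D^2\varphi\|_{8/5}^2\le\Big(\int|D^2\varphi|^2|x_3|^{1/8}\Big)\Big(\int|x_3|^{-1/2}\Big)^{1/4}.$$

By Poincaré's inequality and scaling, there is an affine function $P_Q$ such that

$$\ell^{-2}\sup_{B_Q}|\varphi-P_Q|^2+\ell^{-3}\int_{B_Q}|\nabla(\varphi-P_Q)|^2\le Cb_Q^2 .$$

Since $\varphi$ is even in $x_3$, we may take $P_Q$ independent of $x_3$. Put $g_Q=|\nabla P_Q|+b_Q$. On $A\cap3Q$ we have $|P_Q|\le C\ell b_Q$, and the width of this set is also at most $3\ell$. Consequently,

$$\text{(A.4)}\qquad g_Q\operatorname{wid}_A(Q)\le C\ell b_Q,\qquad\mathcal E(a,8\ell)\le Cg_Q^2\quad(a\in A\cap3Q).$$

Moreover, $\sum_{\ell(Q)=1}g_Q^2\le Cn$, by (A.3) and $\int|\nabla\varphi|^2\le Cn$.

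The lemma is immediate for $r>1$. For $r\le1$, let $A_r$ be a maximal $r$-separated subset of $A$. Put

$$v(a)^2=r^{-5}\int_{B(a,2r)}\varphi^2,\qquad A(z)=\{a\in A_r:v(a)>z\}.$$

If $r/4\le\ell(Q)\le1$ and $3Q$ meets $A(z)$, then $z<Cg_Q$ by Lemma A.2 and (A.4). It is enough to consider dyadic $r$. Then every smaller square has side at most $r/8$, so its triple contains at most one point of $A_r$.

Apply Jones's theorem to the part of $A(z)$ in each cell that it meets. Squares of side greater than 1 contribute at most a constant for each such cell. A connected set through $j\ge2$ points of $A_r$ has length at least $jr/2$. Hence

$$r\,\#A(z)\le C\sum_{\ell(Q)=1}1\{z<Cg_Q\}+C\sum_{\ell(Q)\le1}\frac{\operatorname{wid}_A(Q)^2}{\ell(Q)}\,1\{z<Cg_Q\}.$$

Multiply by $2z$ and integrate over $z>0$. By (A.3) and (A.4), we obtain $r\sum_{a\in A_r}v(a)^2\le Cn$. The balls $B(a,2r)$ cover $\{d<r\}$, which proves the first bound.

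For the second, sum the interpolation inequality

$$\int|\nabla\varphi|^2\le C\int(r^{-2}\varphi^2+r^2|D^2\varphi|^2)$$

over the cubes of a grid of side $r$ that meet $\{d<r\}$. □

PROOF OF LEMMA 2.3. We may assume that $\delta\le1/8$. Let $J\ge1$ be the largest integer with $2^{-2J-1}\ge\delta$. Choose smooth functions $\chi_j$ equal to 1 on $\{d\le2^{-j-1}\}$ and to 0 on $\{d\ge2^{-j}\}$, with $|D^i\chi_j|\le C2^{ij}$ for $i\le2$. Put

$$\chi=J^{-1}\sum_{J<j\le2J}\chi_j .$$

Then $h_A+\chi\varphi=f$ on $S$. Both $\chi\varphi$ and $h_S-h_A$ vanish on $A$ and are therefore orthogonal to $h_A$. By the minimality of $h_S$,

$$\|w_S-w_A\|_*^2=\|h_S\|^2-\|h_A\|^2\le\|\chi\varphi\|^2 .$$

The derivatives of the $\chi_j$ are carried by disjoint shells. By Lemma A.3 and the Cauchy–Schwarz inequality, each shell contributes at most $Cn/J^2$ to the last two terms of (A.2). The same lemma bounds the first term of (A.2) and $\int\chi^2\varphi^2$ by $Cn4^{-J}$. Thus $\|\chi\varphi\|^2\le Cn/J\le Cn/\log(1/\delta)$. □
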